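\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE A Square-Root Law for the Worst-Case Throughput of\\[2mm]
Computationally Bounded Schedules in\\[3mm] Fluctuating Environments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a slotted processing system with $N$ links. A fixed family, closed under subsets, specifies which links may be active together. The environment changes the link rates arbitrarily, subject only to having long-run frequencies. Cone schedules, MaxWeight among them, attain the whole stability region, but they solve a hard optimization problem in every slot. In a constant environment this work can be spread over time at no cost in throughput. We determine its worst-case cost when the environment fluctuates.

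Suppose that the scheduler has $W$ bits of memory and $W$ steps per slot, with $W$ at least a fixed polynomial in the system size. It learns the constraints by testing sets for feasibility, and the workload by linear comparisons. If each environment state lasts at least $\tau$ slots, then the largest fraction of the stability region that can be guaranteed for every constraint family is
\[
\Theta\Big(\min\big\{1,\sqrt{\log(W\tau)/N}\big\}\Big).
\]
The impossibility half uses no complexity assumption and places no limit on delay. It needs only correlated ON/OFF links and $O(N^3W)$ environment states. For explicitly given conflict graphs and polynomial $W$ and $\tau$, the exponent $1/2$ is still the best possible unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

We also prove a statement for each constraint family separately. Any fraction that a scheduler guarantees against all traces of a sufficiently fine range of rates is guaranteed, up to an arbitrarily small relative loss and with polynomial overhead, by an approximate cone schedule.
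\end{abstract}

\section{Introduction}
\label{secIntro}

A processing system has $Q$ queues, which are served through $N$ links. In each time slot a scheduler activates a set of links, chosen from a family $\cI$ of feasible sets. An environment state determines the rate at which each active link drains or feeds each queue. The arrival and environment traces have long-run averages and are otherwise arbitrary.

\citet{RBM} showed that in this kind of setting cone schedules stabilize every load that can be stabilized. A cone schedule maximizes a linear function over the available service vectors, and there may be exponentially many of those. The question addressed here is how much of the stability region is left to a scheduler that cannot afford the maximization. We allow schedulers of any design, and we allow them an unlimited time to adapt to the system.

The question arises wherever service is coupled through combinatorial constraints. In a wireless network $\cI$ describes interference and the environment describes fading. In a computing or service system $\cI$ describes competition for resources and the environment describes outages. Shadowing, jamming and shared equipment can affect many links at once, so we make no independence assumption across links.

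\subsection{Related Work}

MaxWeight scheduling is due to \citet{TE}. The trace-based analysis of stability was developed by \citet{AB}, and applied to cone schedules by \citet{RB} and \citet{RBM}. The last paper suggests reducing the computation by searching only among cones adjacent to the current one. It also names transitions between environment states as a subject for further study.

In a constant environment, limited computation costs no throughput. \citet{Tas} keeps one schedule in memory and compares it with one new candidate per slot, and adaptive carrier sensing reaches the full region as well \citep{JW}. The price is paid in delay, and \citet{STT} show that some such price is unavoidable. Thus hardness of the maximization does not by itself limit throughput.

These methods have been only partly extended to time-varying channels. Full throughput is recovered by storing a schedule for every channel state \citep{ESP,CS}, which takes exponential memory in general. \citet{LLS} analyze the region reached by randomized schedulers with linear memory, \citet{YSY} treat carrier sensing with a limited backoff rate, and \citet{RSS} treat greedy scheduling. Each of these studies a particular class of algorithms. We know of no earlier work that determines the best worst-case guarantee over all schedulers of a given complexity.

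It is well known that approximate maximization gives the corresponding fraction of the stability region \citep{LS}. On general conflict graphs this offers little, because independent sets are hard to approximate within $N^{1-\epsilon}$ \citep{Has}. However, a scheduler faces the same constraints in every slot, so the relevant problem is approximation \emph{after preprocessing}. Factors of order $\sqrt N$, up to logarithms, are known for two related problems: universal set cover \citep{Jia} and sketching a valuation function \citep{Bad}. These are the closest precedents for our exponent, and the use of nearly disjoint sets in lower bounds is familiar from the latter problem. A scheduler is more powerful than a sketch, since it can keep probing the constraints and can store information in the workload.

Several other tools are borrowed. Exhaustive search over small groups comes from \citet{Hal}, and our preprocessing uses the proportionally fair point of \citet{Kel}. Replacing a real vector by a short one with the same linear signs is an idea of \citet{FT}. Lower bounds for oracle algorithms with advice go back to \citet{Yao}. For conflict graphs we combine the construction of \citet{FGLSS}, the sampling of \citet{Zuc}, and a theorem of \citet{ABH} on the universal factor graphs of \citet{FJ}.

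\subsection{Results Overview}

A scheduler with \emph{budget} $W$ has $W$ bits of memory and takes $W$ steps per slot. It reaches $\cI$ through feasibility tests and the workload through linear comparisons. The stability notion is rate stability throughout.

Our main result is Theorem \ref{thSqrt}. Suppose that $W$ is at least a fixed polynomial in the system size and that environment states last at least $\tau$ slots. Then the best fraction that can be guaranteed for all families $\cI$ is $\min\{1,\sqrt{\log(W\tau)/N}\}$, up to absolute constants. A deterministic scheduler attains it, with forwarding and cross traffic allowed. No randomized scheduler beats it, even with ON/OFF links and no cross traffic. In particular, polynomial $W$ and $\tau$ give a fraction $\Theta(\sqrt{\log N/N})$, and a constant fraction requires $W\tau$ to be exponential in $N$.

The families used in that lower bound have no short description. Theorem \ref{thGraph} shows that the exponent $1/2$ persists for conflict graphs, for polynomial $W$ and $\tau$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

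Theorem \ref{thUniv} concerns individual families. If any scheduler guarantees a fraction $\alpha$ against all traces of a sufficiently fine range of rates, then the cone maximization can be approximated with ratio nearly $\alpha$ in \emph{every} slot after a transient, at polynomially related cost. In this sense approximate cone schedules are as good as any scheduler.

Section \ref{secModel} sets up the model. Section \ref{secStab} gives a sufficient and a necessary condition for a throughput guarantee. Sections \ref{secUniv}, \ref{secSqrt} and \ref{secGraph} prove the three theorems. Section \ref{secPerf} examines the role of the assumptions, and Section \ref{secConc} concludes.

\section{The Processing Structure}
\label{secModel}

Time is slotted, $t=0,1,2,\dots$. The family $\cI$ of feasible subsets of $\{1,\dots,N\}$ contains all singletons and is closed under taking subsets. For example, $\cI$ may consist of the independent sets of a \emph{conflict graph}. Let $P$ be the convex hull of the indicator vectors $\one_I$, $I\in\cI$. For $w\in\mathbb{R}^N$ put
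\[
w(I)=\sum_{j\in I}w_j,\qquad h(w)=\max_{I\in\cI}w(I).
\]
Note that $h(w)=h(w^+)\ge\max_j w_j^+$, where $w^+$ is the componentwise positive part.

An environment state $e$ is a $Q\times N$ integer matrix $R^e$ with entries in $[-K,K]$. Its $j$th column is the service that link $j$ delivers when active. Negative entries represent forwarding or cross traffic. If the state in slot $t$ is $e(t)$ and the set $I(t)\in\cI$ is activated, then the workload $X(t)\in[0,\infty)^Q$ evolves as
\begin{equation}
\label{eqDyn}
X(t+1)=\big(X(t)-S(t)\big)^+ +A(t),\qquad S(t)=R^{e(t)}\one_{I(t)},
\end{equation}
where $A(t)\ge0$ is the arriving work. The \emph{size} of the system is $n=N+Q+\lceil\log_2(K+1)\rceil$.

A state is \emph{single-hop} if $Q=N$ and $R^e=\mathrm{diag}(w)$ with $w\in\{0,\dots,K\}^N$. We then identify the state with $w$. It is \emph{ON/OFF} if $w\in\{0,1\}^N$.

We assume that the traces have a finite load and state frequencies,
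\begin{equation}
\label{eqTrace}
\rho=\lim_{t\to\infty}\frac1t\sum_{u<t}A(u),\qquad
\pi^e=\lim_{t\to\infty}\frac1t\,\big|\{u<t:e(u)=e\}\big|.
\end{equation}
An environment trace is \emph{$\tau$-slow}, for an integer $\tau\ge1$, if every maximal run of equal states has length at least $\tau$. Every trace is $1$-slow.

\begin{definition}[Budget]
A \emph{scheduler with budget $W$} is a program for a random access machine whose entire memory, including the program text, occupies at most $W$ bits. In slot $t$ it has access to $R^{e(t)}$, takes at most $W$ steps, and names a set of links. A step is one of the following:
\begin{enumerate}
\item an elementary bit operation or a fair coin toss;
\item a \emph{feasibility test}, which reports whether a set written in memory belongs to $\cI$;
\item a \emph{workload test}, which reports the sign of $a_0+\sum_q a_qX_q(t)$ for integers $a_0,\dots,a_Q$ written in memory.
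\end{enumerate}
The named set is activated if it is feasible. Otherwise no link is activated.
\end{definition}

Workload tests are what a cone schedule uses to locate the workload among its cones. They can also read each queue length to a number of digits limited by the budget. The program and its initial memory may be tailored to $\cI$. Our lower bounds allow this, and the schedulers we construct do not use it.

\section{Stability under a Budget}
\label{secStab}

The system is \emph{rate stable} if $X(t)/t\to0$. As in \citet{RBM}, the stability region for frequencies $\pi$ is
\[
\cR(\pi)=\Big\{\rho\ge0:\ \rho\le\sum_e\pi^eR^ex^e\ \text{ for some }x^e\in P\Big\}.
\]

\begin{definition}[Guarantee]
Let $0<\alpha\le1$. A scheduler \emph{guarantees $\alpha$ on $\cI$}, for a given class of environment traces, if it is rate stable with probability one for every initial workload, every environment trace in the class, and every arrival trace with $\rho\in\alpha\cR(\pi)$. If no class is named, all traces satisfying (\ref{eqTrace}) are meant.
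\end{definition}

Put $h^e(x)=\max_{I\in\cI}\ip{R^e\one_I}{x}\ge0$. The cone schedule with identity matrix, which is MaxWeight, attains $\ip{S(t)}{X(t)}=h^{e(t)}(X(t))$. Our sufficient condition allows this equality to hold approximately and only part of the time. The proof adapts the trace argument of \citet{AB} and \citet{RBM}.

\begin{proposition}[Sufficient Condition]
\label{prSuff}
Suppose that there are numbers $\beta(t)\in[0,1]$ such that, as $t\to\infty$,
\begin{align}
\ip{S(t)}{X(t)}&\ge\beta(t)\,h^{e(t)}(X(t))-o(t),\label{eqI}\\
\min_{s\le t}\sum_{s\le u<t,\ e(u)=e}\big(\beta(u)-\alpha\big)&\ge-o(t)\quad\text{for each state }e.\label{eqII}
\end{align}
If $\rho\in\alpha\cR(\pi)$, then $X(t)/t\to0$.
\end{proposition}

\begin{proof}
Let $\|\cdot\|$ be the Euclidean norm. By (\ref{eqDyn}) and (\ref{eqTrace}), $L=\limsup\|X(t)\|/t$ is finite. Suppose that $L>0$, and choose $t_i\to\infty$ with $X(t_i)/t_i\to\eta\ge0$ and $\|\eta\|=L$. Fix a small $\delta>0$ and put $s_i=\lfloor(1-\delta)t_i\rfloor$. The constants $C_1,C_2$ below do not depend on $\delta$.

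Service is bounded, and the arrivals in $[s_i,t_i)$ total $\delta t_i\rho+o(t_i)$. Hence
\[
\|X(t)/t_i-\eta\|\le C_1\delta+o(1)\quad\text{uniformly in }t\in[s_i,t_i].
\]
Each $h^e$ is Lipschitz and positively homogeneous. So (\ref{eqI}) gives, in the same window,
\[
\ip{S(t)}{\eta}\ge\beta(t)h^{e(t)}(\eta)-C_2\delta-o(1).
\]
For small $\delta$ and large $i$, the truncation in (\ref{eqDyn}) affects no queue with $\eta_q>0$ during the window. Summing over the window and using (\ref{eqII}), we obtain
\[
\ip{X(t_i)-X(s_i)}{\eta}\le\delta t_i\Big(\ip{\rho}{\eta}-\alpha\sum_e\pi^eh^e(\eta)+C_2\delta\Big)+o(t_i)\le C_2\delta^2t_i+o(t_i).
\]
The last step uses $\rho\in\alpha\cR(\pi)$ and $\eta\ge0$. On the other hand, $\ip{X(t_i)}{\eta}=L^2t_i+o(t_i)$, while the definition of $L$ gives $\ip{X(s_i)}{\eta}\le(1-\delta)L^2t_i+o(t_i)$. Therefore $\delta L^2\le C_2\delta^2$, which fails for small $\delta$.
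\end{proof}

A necessary condition has to deal with the fact that the workload is an unbounded real vector, which the scheduler may use as extra memory. We show that only a bounded part of it can matter during one sojourn of the environment.

Consider single-hop states. A \emph{snapshot} is a memory content together with a nonnegative rational workload vector. To \emph{replay} a snapshot $\sigma$ in state $w$ is to run the machine from $\sigma$ for $\tau$ slots, with no arrivals and with the state held at $w$. A computation that exceeds $W$ steps is cut off and names the empty set. Let $V(\sigma,w)$ be the average of $w(I(t))$ over these $\tau$ slots, in expectation over the coins.

\begin{proposition}[Necessary Condition]
\label{prNec}
There is an integer $m=O\big(N^2(W+\log(N\tau K))\big)$, depending only on $N,W,\tau,K$, with the following property. Let $\mu$ be a distribution on single-hop states. Suppose that some scheduler with budget $W$ guarantees $\alpha$ on $\cI$ for $\tau$-slow traces with states in the support of $\mu$. Then some snapshot $\sigma$, encoded in $m$ bits, satisfies
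\[
\Ex_{w\sim\mu}V(\sigma,w)\ge\alpha\,\Ex_{w\sim\mu}h(w).
\]
\end{proposition}

\begin{proof}
Let $I^*(w)$ attain $h(w)$, and put $\rho=\alpha\,\Ex_\mu[\mathrm{diag}(w)\one_{I^*(w)}]\in\alpha\cR(\mu)$. Divide time into blocks of $\tau$ slots. Draw the state of each block independently from $\mu$, and let work $\tau\rho$ arrive in its last slot. The frequencies equal $\mu$ almost surely, so the system is almost surely rate stable. Since $\sum_{u<t}S(u)\ge\sum_{u<t}A(u)-X(t)$, we get
\begin{equation}
\label{eqOffered}
\liminf_{t\to\infty}\frac1t\sum_{u<t}\sum_qS_q(u)\ge\sum_q\rho_q=\alpha\,\Ex_\mu h(w).
\end{equation}

Let $x$ be the workload at the start of a block. In each slot of the block the workload is $(x-D)^+$, where $D$ is the service offered so far in the block, an integer vector with entries in $[0,\tau K]$. The answer to a workload test is determined by the signs of the numbers $x_q-D_q$ and of $a_0+\sum_{q:x_q>D_q}a_q(x_q-D_q)$. All of these have the form $\ip{c}{(1,x)}$, with $c\in\mathbb{Z}^{N+1}$ and $\|c\|_\infty\le H=2^W(1+N\tau K)$.

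For every such $c$, impose on $z=(z_0,\dots,z_N)$ the condition $\ip{c}{z}\ge1$, $\ip{c}{z}=0$ or $\ip{c}{z}\le-1$, according to the sign of $\ip{c}{(1,x)}$. A large multiple of $(1,x)$ satisfies all these conditions. They force $z\ge0$, so the polyhedron they define has a vertex. By Cramer's rule, a positive multiple of that vertex is an integer vector $z$ with entries at most $(N+1)!\,H^{N+1}$. Moreover $z_0>0$.

The rational vector $\tilde x=(z_1,\dots,z_N)/z_0$ gives every form the same sign as $x$ does, and it takes $O(N^2\log(NH))$ bits. By induction over the steps of the machine, replacing $x$ by $\tilde x$ changes no decision in the block, whatever the state and the coins.

Thus, conditionally on the past, the expected service per slot in a block is $\Ex_\mu V(\sigma,w)$ for some $m$-bit snapshot $\sigma$. There are finitely many such snapshots. By the strong law for bounded martingale differences, the left side of (\ref{eqOffered}) is at most $\max_\sigma\Ex_\mu V(\sigma,w)$.
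\end{proof}

\section{Approximate Cone Schedules and their Universality}
\label{secUniv}

\begin{definition}[Approximate Cone Schedules]
A scheduler is an \emph{approximate cone schedule with ratio $\beta$} if $\ip{S(t)}{X(t)}\ge\beta\,h^{e(t)}(X(t))$ in all but finitely many slots. A map $f:\{0,\dots,\kappa\}^N\to\cI$ has \emph{ratio $\beta$} if $w(f(w))\ge\beta h(w)$ for every $w$.
\end{definition}

By Proposition \ref{prSuff}, an approximate cone schedule with ratio $\beta$ guarantees $\beta$. The following theorem is a converse.

\begin{theorem}[Universality]
\label{thUniv}
Let $0<\epsilon<1/2$ and $\kappa=\lceil N/\epsilon\rceil$. For each $W$ there is a deterministic scheduler $\Gamma$, which does not depend on $\cI$ and whose budget is polynomial in $W$, $n$ and $1/\epsilon$, with the following property. If some scheduler with budget $W$ guarantees $\alpha$ on $\cI$ for all single-hop traces with rates in $\{0,\dots,\kappa\}$, then on $\cI$ the scheduler $\Gamma$ is an approximate cone schedule with ratio $(1-2\epsilon)\alpha$.
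\end{theorem}

The proof rests on two lemmas, both of which are used again later.

\begin{lemma}
\label{lemRound}
Let $0<\epsilon<1$ and $\kappa=\lceil N/\epsilon\rceil$, and let $f$ have ratio $\beta$. In state $e$ with workload $X$, a set $I\in\cI$ with $\ip{R^e\one_I}{X}\ge(1-\epsilon)\beta h^e(X)$ can be found by one evaluation of $f$ and a number of further steps polynomial in $n$ and $\log\kappa$.
\end{lemma}

\begin{proof}
Let $v=((R^e)^{\mathsf T}X)^+$, so that $h^e(X)=h(v)$, and let $v_*=\max_jv_j$. If $v_*=0$, take $I=\emptyset$. Otherwise compute $w_j=\lfloor\kappa v_j/v_*\rfloor$ by binary search with workload tests. Let $I$ be $f(w)$ with the links having $w_j=0$ removed. Then
\[
\ip{R^e\one_I}{X}=v(I)\ge\frac{v_*}{\kappa}\,\beta h(w)\ge\beta\Big(h(v)-\frac{Nv_*}{\kappa}\Big)\ge(1-\epsilon)\beta h(v),
\]
because $v_*\le h(v)$.
\end{proof}

Below, a \emph{circuit} is a Boolean circuit that may also contain gates performing feasibility tests. Its size is its number of wires.

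\begin{lemma}
\label{lemCircuit}
Suppose that a scheduler with budget $W$ guarantees $\alpha$ on $\cI$ for $\tau$-slow single-hop traces with rates in $\{0,\dots,\kappa\}$. Then for every $0<\epsilon<1$, some map with ratio $(1-\epsilon)\alpha$ is computed by a circuit whose size is bounded by a fixed polynomial in $W$, $\tau$, $N$, $\log(\kappa+1)$ and $1/\epsilon$.
\end{lemma}

\begin{proof}
The heaviest single link has ratio $1/N$, so we may assume $\alpha\ge1/N$. Let $\mathcal W$ be any nonempty set of nonzero vectors in $\{0,\dots,\kappa\}^N$. Apply Proposition \ref{prNec} with $\mu(w)$ proportional to $1/h(w)$ on $\mathcal W$. Fix the resulting snapshot, and fix an outcome of the at most $W\tau$ coin tosses that does at least as well as the average. Let $f(w)$ be the heaviest set activated when the snapshot is replayed in state $w$. Then $f$ has a circuit of polynomial size, and
\[
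\frac1{|\mathcal W|}\sum_{w\in\mathcal W}\frac{w(f(w))}{h(w)}\ge\alpha .
\]
Every term is at most $1$. So at least a fraction $\epsilon\alpha$ of the terms are at least $(1-\epsilon)\alpha$.

Start with all nonzero vectors, delete those that $f$ handles in this way, and repeat. Nothing is left after $1+N^2\ln(\kappa+1)/\epsilon$ rounds. The required circuit evaluates all the maps found and returns the heaviest output.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thUniv}]
Let $L$ be the size bound of Lemma \ref{lemCircuit} with $\tau=1$. The scheduler $\Gamma$ enumerates all circuits of size at most $L$. For each one it enumerates all $w\in\{0,\dots,\kappa\}^N$, checks that the output is feasible, and computes $h(w)$ by enumerating all sets. It keeps the circuit with the best ratio, which is at least $(1-\epsilon)\alpha$.

This search uses polynomial memory and finitely many steps. The scheduler spreads it over as many slots as necessary, and idles meanwhile. From then on it applies Lemma \ref{lemRound} in every slot, with ratio at least $(1-\epsilon)^2\alpha\ge(1-2\epsilon)\alpha$.
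\end{proof}

\section{The Square-Root Law}
\label{secSqrt}

\begin{theorem}[Square-Root Law]
\label{thSqrt}
There are a polynomial $p$ and an absolute constant $C$ such that the following holds for all $W\ge p(n)$ and $\tau\ge1$. Put
\[
\phi=\min\Big\{1,\sqrt{\log_2(W\tau)/N}\Big\}.
\]
\begin{enumerate}
\item[(a)] One deterministic scheduler with budget $W$ guarantees $\phi/32$ on every family $\cI$, for all $\tau$-slow traces.
\item[(b)] Let $Q=N$. There are a family $\cI$ and a set of at most $CN^3W$ ON/OFF states such that no scheduler with budget $W$ guarantees more than $C\phi$ on $\cI$, even for $\tau$-slow traces using only these states.
\end{enumerate}
\end{theorem}

We take $p(n)\ge\max\{64,N\}$.

\subsection{Proof of Theorem \ref{thSqrt}(a)}

The scheduler combines a short list of feasible sets, prepared once, with a search among the links that currently matter most.

\subsubsection{Preparing a Catalog}

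\begin{lemma}
\label{lemCatalog}
Every family $\cI$ has a \emph{catalog}: a list of at most $2N$ feasible sets, repetitions allowed, in which each link $j$ occurs $d_j\ge1$ times, such that
\begin{equation}
\label{eqCatalog}
\sum_{j\in I}\frac1{d_j}\le1\qquad\text{for every }I\in\cI.
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ maximize $\sum_j\log y_j$ over $P$. Singletons are feasible, so $y>0$. The derivative at $y$ in the direction $\one_I-y$ is nonpositive, which says that $\sum_{j\in I}1/y_j\le N$.

By Carath\'eodory's theorem, $y=\sum_{i=0}^N\lambda_i\one_{I_i}$ is a convex combination of $N+1$ feasible sets. List $I_i$ exactly $\lceil N\lambda_i\rceil$ times. The list has fewer than $2N+1$ entries, and $d_j\ge Ny_j$.
\end{proof}

\begin{lemma}
\label{lemSearch}
Given a catalog and an integer $1\le b\le N$, a map with ratio $\frac14\sqrt{b/N}$ can be evaluated in $2^b$ rounds. The memory used, and the number of steps in each round, are polynomial in the length of the weight vector.
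\end{lemma}

\begin{proof}
Put $g=\lceil\sqrt{N/b}\,\rceil$. Given $w$, let $T$ consist of the $\min\{gb,N\}$ links with the largest values of $w_jd_j$. Split $T$ into at most $g$ groups of at most $b$ links. Return the heaviest among the catalog entries and the feasible subsets of the individual groups. In each round one subset of each group is tested.

Let $V$ be the weight returned, and let $I$ be any feasible set. Its intersection with each group is feasible, so
\[
w(I\cap T)\le gV\le2V\sqrt{N/b}.
\]
Summing the weights of the catalog entries gives $\sum_jw_jd_j\le2NV$. Hence every link outside $T$ has $w_jd_j\le2NV/(gb)\le2V\sqrt{N/b}$. By (\ref{eqCatalog}),
\[
w(I\setminus T)=\sum_{j\in I\setminus T}\frac{w_jd_j}{d_j}\le2V\sqrt{N/b}.
\]
Adding the two bounds gives $h(w)\le4V\sqrt{N/b}$.
\end{proof}

\subsubsection{Building the Scheduler}

The scheduler first finds a catalog by trying all lists and checking (\ref{eqCatalog}) for all feasible sets. This takes polynomial memory and finitely many slots, during which it idles. Afterwards, Lemma \ref{lemSearch} and Lemma \ref{lemRound} with $\epsilon=1/2$ give a procedure of $2^b$ polynomial rounds that attains the ratio $\beta=\frac18\sqrt{b/N}$. There are two cases.

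\emph{Case 1: $\tau\le W$.} Take $b=\min\{N,\lfloor\frac12\log_2W\rfloor\}$. If $p$ is large enough, the whole procedure fits into one slot. The scheduler is then an approximate cone schedule with ratio $\beta$. Since $\lfloor\frac12\log_2W\rfloor\ge\frac18\log_2(W\tau)$, we have $\beta\ge\phi/32$.

\emph{Case 2: $\tau>W$.} Take $b=\min\{N,\lfloor\log_2\tau\rfloor-2\}$, and divide time into frames of $2^b\le\tau/4$ slots. At the start of a frame, the scheduler records the state and the rounded weights. It then performs one round in each slot. In the next frame it activates the resulting set in those slots whose state equals the recorded one, and idles in the others.

The recorded workload is fewer than $2^{b+1}$ slots old. Since $A(t)=o(t)$, it differs from the current workload by $o(t)$. Hence (\ref{eqI}) holds with $\beta(t)=\beta$ when the states agree, and with $\beta(t)=0$ otherwise.

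Once the catalog is ready, the states agree in all but at most the first $2^{b+1}\le\tau/2$ slots of each run of equal states. With $\alpha=\beta/2$, each complete run therefore contributes a nonnegative amount to the sum in (\ref{eqII}). The at most two incomplete runs contribute at least $-\tau$ each. By Proposition \ref{prSuff} the scheduler guarantees $\beta/2$. Since $\lfloor\log_2\tau\rfloor-2\ge\frac14\log_2(W\tau)$, this is at least $\phi/32$. \qed

\subsection{Proof of Theorem \ref{thSqrt}(b)}
\label{secLower}

We hide a large feasible set among the ON links of each state. There will be too many hidden sets to remember, and each will be too hard to find within one sojourn. We use the standard bound
\begin{equation}
\label{eqChernoff}
\Pb(Y\ge s)\le2^{-s}\qquad\text{for binomial $Y$ and integer }s\ge6\,\Ex Y.
\end{equation}

\subsubsection{Constructing the System}

The claim is vacuous when $C\phi\ge1$, so we may assume $\log_2(W\tau)\le N$. Then the number $m$ in Proposition \ref{prNec}, with $K=1$, is $O(N^2W)$. Put $E=2N(m+2)=O(N^3W)$. Let $s$ be the least integer such that
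\begin{equation}
\label{eqS}
2^s\ge E^2\qquad\text{and}\qquad2^s\ge4N\tau(W+2).
\end{equation}
Since $W\ge N$, we have $2\le s=O(\log(W\tau))$. For large $C$ we may also assume $s\le N/48$, as the claim is otherwise vacuous. Put $k=\lfloor\sqrt{Ns/12}\rfloor$, so that $s\le\sqrt{Ns/48}\le k\le N$.

There are sets $U_1,\dots,U_E$ of $k$ links each, any two of which share fewer than $s$ links. To see this, take $k$ disjoint groups of $\lfloor N/k\rfloor$ links, and form each $U_e$ by choosing one link from each group at random. The size of an intersection is binomial with mean at most $2k^2/N\le s/6$. Now apply (\ref{eqChernoff}) to the fewer than $2^s$ pairs.

In state $e$, exactly the links of $U_e$ are ON. Form $H_e\subseteq U_e$ by keeping each link with probability $1/2$, independently over links and states. Define
\[
\cI=\{J:|J|<s\}\ \cup\ \{J:J\subseteq H_e\text{ for some }e\}.
\]
A set of at least $s$ links lies in at most one $U_e$. So the answer to a feasibility test depends on at most one hidden set.

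\subsubsection{Bounding All Snapshots at Once}

\begin{lemma}
\label{lemHidden}
With probability at least $3/4$ over the hidden sets, every $m$-bit snapshot $\sigma$ satisfies
\[
\frac1E\sum_{e=1}^EV(\sigma,\one_{U_e})\le2s.
\]
\end{lemma}

\begin{proof}
Fix $\sigma$ before drawing the hidden sets. Replay it in each of the $E$ states in turn, always restarting from $\sigma$ with fresh coins. In each slot of the replay in state $e$, add two feasibility tests: one of the named set, and one of $I(t)\cap U_e$. The experiment makes at most $E\tau(W+2)$ tests, and it depends on the hidden sets only through their answers.

Call a state $e$ \emph{exposed} once a test of a subset of $U_e$ with at least $s$ links has succeeded, in any of the replays. Let $Z$ be the final number of exposed states. A slot in state $e$ serves at most $k$ links, and if it serves $s$ or more then $e$ is exposed. Hence
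\begin{equation}
\label{eqVZ}
\frac1E\sum_eV(\sigma,\one_{U_e})\le s+\frac{k\bar Z}{E},\qquad\text{where }\bar Z=\Ex[Z\mid H_1,\dots,H_E].
\end{equation}

Condition on the coins and on the answers received so far. Each answer concerns at most one hidden set, so the hidden sets remain independent. If $e$ is not yet exposed, all that is known about $H_e$ is that it fails to contain certain sets. This is a decreasing event, whereas $\{J\subseteq H_e\}$ is increasing. Under a product measure such events are nonpositively correlated \citep{Har}. So the next test exposes a new state with conditional probability at most $2^{-s}$. By (\ref{eqS}),
\[
\Ex\,2^Z\le(1+2^{-s})^{E\tau(W+2)}\le\exp\Big(\frac{E}{4N}\Big)\le2^{E/(2N)}.
\]
By Jensen's inequality the same bound holds for $\Ex\,2^{\bar Z}$. Markov's inequality then gives
\[
\Pb(\bar Z>E/N)\le2^{-E/(2N)}=2^{-m-2}.
\]
Take a union bound over the at most $2^m$ snapshots. With probability at least $3/4$, the right side of (\ref{eqVZ}) is at most $s+k/N\le2s$ for all of them.
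\end{proof}

By symmetry, $\sum_e|H_e|\ge Ek/2$ with probability at least $1/2$. Fix hidden sets that satisfy both this inequality and the conclusion of Lemma \ref{lemHidden}. Let $\mu$ be uniform on the $E$ states, so that $\Ex_\mu h(w)\ge k/2$. A snapshot includes the program text, so the lemma covers every scheduler with budget $W$, including those tailored to this family. If one of them guarantees $\alpha$, then Proposition \ref{prNec} gives $\alpha k/2\le2s$. Therefore
\[
\alpha\le\frac{4s}{k}\le28\sqrt{\frac sN}=O(\phi).\tag*{\qedsymbol}
\]

\section{Conflict Graphs}
\label{secGraph}

A conflict graph fits into polynomial memory, so nothing about it can be hidden. Any obstacle must then be computational.

\begin{theorem}[The Exponent for Conflict Graphs]
\label{thGraph}
Fix $0<\epsilon<1/2$ and an integer $c\ge1$. Suppose that for all large $N$ and every conflict graph on $N$ links, some scheduler with budget $N^c$ guarantees $N^{-1/2+\epsilon}$ for $N^c$-slow ON/OFF traces. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
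\end{theorem}

Together with Theorem \ref{thSqrt}(a), this places the best guarantee for polynomial budgets at $N^{-1/2+o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

\subsection{Proof of Theorem \ref{thGraph}}

We need a single graph whose induced subgraphs encode all instances of a hard problem. We start from the following published result. It says that the theorem of \citet{Chan}, applied to the Hadamard predicate, holds with a fixed factor graph.

\begin{proposition}[\citealp{ABH}]
\label{prABH}
Let $k\ge7$ be one less than a power of two, and let $\delta>0$. There is a polynomial-time map from instances of SAT to lists of constraints, each on $k$ Boolean variables, with these properties.
\begin{enumerate}
\item The set of variables, the number of constraints, and the variables occurring in each constraint depend only on the length of the instance.
\item If the instance is satisfiable, some assignment satisfies at least a fraction $1-\delta$ of the constraints.
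\item Otherwise, every assignment satisfies at most a fraction $(k+1)2^{-k}+\delta$ of them.
\end{enumerate}
\end{proposition}

\begin{lemma}
\label{lemGap}
Let $k$ be as above, and put $\theta=\big(k-1-\log_2(k+2)\big)/(2k+1)$. For every large $\ell$ there are a graph $G$ on $N\ge\ell$ vertices, with $N$ polynomial in $\ell$, and a positive integer $L$, with the following property. A circuit of polynomial size maps each SAT instance $x$ of $\ell$ bits to a vertex set $U_x$ such that
\[
h(\one_{U_x})\ge LN^\theta/14\ \text{ if $x$ is satisfiable},\qquad h(\one_{U_x})<L\ \text{ otherwise}.
\]
Here $h$ refers to the independent sets of $G$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prABH} with $\delta=2^{-k}$, and let $v$ be the number of variables. Put
\[
\gamma=(k+2)2^{-k}<\tfrac12,\qquad L=\ell+v+2,\qquad r=\lceil\log_2L\rceil,\qquad M=\lfloor L\gamma^{-r}/6\rfloor.
\]
For large $\ell$ we have $M\ge L\gamma^{-r}/7$. Draw $M$ tuples, each consisting of $r$ constraint indices, all independently and uniformly. For a given instance, say that an assignment satisfies a tuple if it satisfies all $r$ of its constraints.

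For an unsatisfiable instance and a fixed assignment, the number of satisfied tuples is binomial with mean at most $L/6$. By (\ref{eqChernoff}), it reaches $L$ with probability at most $2^{-L}$. For a satisfiable instance, fix an assignment satisfying at least half of the constraints. The mean is then at least $M2^{-r}$. By the lower Chernoff bound, the number falls below $M2^{-r-1}$ with probability at most $\exp(-M2^{-r}/8)$, which is at most $2^{-L}$ for large $\ell$. There are at most $2^{\ell+v}<2^L$ such events in total. Fix tuples for which none of them occurs.

The vertices of $G$ are the pairs $(i,a)$, where $i\le M$ and $a$ is any assignment to the variables of tuple $i$. Two vertices are adjacent if they give different values to some variable. By property 1, $G$ does not depend on $x$. It has at most $M2^{kr}\le L2^{2kr}\le2^{(2k+1)r}$ vertices. Add isolated vertices until $N=2^{(2k+1)r}$.

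Let $U_x$ consist of the pairs $(i,a)$ such that $a$ satisfies tuple $i$ in the instance $x$. An independent subset of $U_x$ has at most one vertex for each tuple, and its assignments extend to a common one. Conversely, every assignment yields an independent subset of $U_x$ with one vertex for each tuple it satisfies. So $h(\one_{U_x})$ is the largest number of tuples that can be satisfied together. Finally,
\[
M2^{-r-1}\ge L(2\gamma)^{-r}/14=LN^\theta/14.\qedhere
\]
\end{proof}

Since $\theta\to1/2$ as $k\to\infty$, we can fix $k$ with $\theta>1/2-\epsilon$. Apply Lemma \ref{lemCircuit} to the graph $G$, with $\kappa=1$ and a loss of one half. It gives a circuit of polynomial size computing a map $f$ with ratio $\frac12N^{-1/2+\epsilon}$. Its feasibility gates can be replaced by ordinary circuits that check the edges of $G$.

If $x$ is satisfiable, then $|f(\one_{U_x})\cap U_x|\ge LN^{\theta-1/2+\epsilon}/28$, which is at least $L$ for large $\ell$. If $x$ is unsatisfiable, this number is less than $L$. So SAT has circuits of polynomial size. \qed

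\section{Performance Issues}
\label{secPerf}

We first ask how many environment states are needed for the loss to appear. Storing one schedule per state is the method of \citet{ESP} and \citet{CS}. For comparison, we check that it also works on arbitrary traces.

\begin{proposition}[Few States]
\label{prFew}
For traces that use at most $E$ distinct states, a deterministic scheduler with budget $E\cdot\mathrm{poly}(n)$ guarantees $1$ on every family.
\end{proposition}

\begin{proof}
For each state seen so far, store a feasible set and a counter that cycles through all $2^N$ sets. At each visit to the state, advance the counter. Replace the stored set if the new one is feasible and gives a larger value of $\ip{S}{X(t)}$. Activate the stored set unless its value is negative.

If $\pi^e>0$, the last $2^N$ visits to $e$ up to time $t$ span $o(t)$ slots, over which the workload changes by $o(t)$. The set that is optimal at time $t$ was offered at one of these visits. Measured against $X(t)$, each comparison from then on lost only $o(t)$. So (\ref{eqI}) holds with $\beta(t)=1$ in these states. The remaining states occupy $o(t)$ slots, and there we take $\beta(t)=0$. Proposition \ref{prSuff} applies with $\alpha=1$.
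\end{proof}

Thus $W/\mathrm{poly}(n)$ states cost no throughput, whereas $O(N^3W)$ states can already cause the full loss in Theorem \ref{thSqrt}. Up to a polynomial factor in the system size, the transition occurs where the table of stored schedules stops fitting into memory.

Next we examine the assumption that the environment changes the rates and leaves $\cI$ fixed. The general model of \citet{RBM} lets the available configurations change as well. In that case the square root disappears.

\begin{proposition}[Fluctuating Constraints]
Suppose that each state $e$ also carries a label of $O(N)$ bits, which the scheduler sees, and has its own family $\cI^e$, whose members the scheduler can test. With $W$, $\tau$ and $\phi$ as in Theorem \ref{thSqrt}, and with $Q=N$, the best guarantee valid for all such systems is $\Theta(\phi^2)$.
\end{proposition}

\begin{proof}
The proofs of Propositions \ref{prSuff} and \ref{prNec} and of Lemma \ref{lemRound} are unchanged when $\cI^e$ replaces $\cI$ in state $e$. Split all the links into $\lceil N/b\rceil$ groups of at most $b$ links, and search each group. This takes $2^b$ rounds and has ratio at least $b/(2N)$. Using it in place of Lemma \ref{lemSearch} gives a guarantee of $\Omega(\phi^2)$.

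Conversely, in Section \ref{secLower} let all links be ON in every state, so that $k=N$ and $U_e=\{1,\dots,N\}$. Let $\cI^e$ consist of the sets with fewer than $s$ links and the subsets of $H_e$. Each test again concerns one hidden set. Call $e$ exposed once a test in $\cI^e$ of a set with at least $s$ links succeeds. The proof of Lemma \ref{lemHidden} then goes through, and gives $\alpha\le4s/N=O(\phi^2)$.
\end{proof}

Finally, our results concern throughput alone. Finding a catalog may take exponentially many slots, during which work accumulates. The catalog depends only on $\cI$, so it can be computed in advance and reused for every load and every environment. The lower bounds apply to any notion of stability that implies rate stability, with any amount of delay.

\section{Conclusions and Further Research}
\label{secConc}

In a constant environment a scheduler can make up for limited computation by waiting. In a fluctuating one it cannot in general. For fixed constraints reached through feasibility tests, and budgets above a fixed polynomial, the worst-case fraction of the stability region that remains is of order $\min\{1,\sqrt{\log(W\tau)/N}\}$. A catalog of $2N$ configurations and a search over small groups attain it. For conflict graphs and polynomial budgets, the same exponent holds unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

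Particular systems may do much better than the worst case. Theorem \ref{thUniv} reduces their analysis to a question about approximation with preprocessing. We do not know the answer for conflict graphs of bounded degree, nor the exact dependence on the budget for general conflict graphs. The effect of switching delays, which consume service time as well as computation, also remains open.

\end{document}
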